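# Classification of the Degenerate Analytic Motions for Rolling Shutter Visual Inertial Odometry with Full Self-Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-calibration of a camera and an inertial measurement unit (IMU) succeeds under general motion, and several motions that defeat it are known. A complete list has been missing. We give one for noise-free, continuous-time, real-analytic data, assuming constant biases, a known gravity magnitude, and landmarks that fill an open set. The camera is central, and both its lens and the exposure time of each pixel are unknown functions. First, we prove that if the optical center moves, the feature tracks alone determine the pixel timing up to a constant and the scene up to a projective map. The only possible exceptions combine a path on a line or a conic with rotation about a fixed axis. Next, we prove that the fully self-calibrating system is weakly observable if and only if the motion satisfies none of three conditions. Each condition is the solvability of linear equations built from the attitude and the inertial signals, and none involves the camera model. For a camera with finitely many parameters, finitely many generic landmarks can replace the open set. Examples show that exciting all six IMU axes independently does not suffice.

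## I. Introduction

Visual inertial odometry (VIO) on low-cost hardware often estimates the sensor parameters together with the motion. These include the lens, the camera-IMU extrinsics, the IMU intrinsics, the time offset, and the readout time of a rolling shutter (RS). Huai et al. [1] and Yang et al. [2] concluded that they are jointly observable under general motion.

A user, however, has one particular motion and needs to know whether it is good enough. The literature offers lists of motions that fail, with no guarantee for a motion that is not listed. Constrained motion is left as future work in [1], and [3] points out that manual searches miss unobservable directions. For RS self-calibration from video alone, the degeneracies are likewise left open in [4].

The main obstacle is the shutter. A feature is exposed at a time that depends on its image position. A wrong readout time therefore warps the video, and a wrong lens, trajectory, and scene might together absorb the warp. Ruling this out for a given motion is a nonlinear rigidity problem.

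This paper solves that problem and then classifies the degenerate motions. All results use the noise-free analytic model of Section III, with landmarks filling an open set unless stated otherwise.

First, for a moving optical center, the warp can be absorbed only if the path lies on a line or a conic and the rotation axis is fixed (Theorem 1). Conics appear because the lines meeting a conic are the light rays of a three-dimensional Minkowski space, whose inversions keep these lines straight.

Second, three conditions on the attitude and the inertial signals account for all degenerate motions (Theorems 2 and 3). Thus an arbitrary unknown lens and shutter create no degenerate motion beyond those of a global shutter camera with known intrinsics. Apart from the first two conditions, the third holds only on a finite-dimensional family, which we describe by equations and do not parameterize.

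Section II reviews related studies, and Section III gives the model. Section IV states the results, Section V presents examples, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Observability Analysis and Degenerate Motion

The Lie derivative analysis in [1] uses one landmark and unconstrained inputs. It gives constant inputs or observations as conditions that hide the time offset, and constant observations as the exception for the readout time. The linearized analysis in [2] finds full calibration possible under fully excited six-axis motion and lists primitive degenerate motions. The procedure in [3] finds the unobservable directions once a motion constraint has been specified.

With known intrinsics, Li and Mourikis [5] studied the motions that hide the time offset, and Wu et al. [6] showed that constant local acceleration hides the scale. Kelly et al. [7] described a family of trajectories that hide a measurement delay through a Galilean symmetry. Our inertial step is linear algebra of the kind used in closed-form initialization [8]. The main new work is to show that the camera contributes no further degeneracy.

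### B. Camera Self-Calibration

Sturm [9] classified the critical motions of a global shutter pinhole camera with constant intrinsics. Our Lemma 1 rederives the part that we need, using the absolute quadric [10]. Nonparametric lenses were studied in [11]. Degeneracies of RS reconstruction were found in [12], [13] for models with separate motion parameters in each frame.

Lemma 2 adapts to space an argument of Kasner [14] for maps of the plane. The landmark count uses a dimension argument in the manner of Sontag [15]. To our knowledge, neither Theorem 1 nor a necessary and sufficient condition for full camera-IMU self-calibration has appeared before.

## III. Camera-IMU System with Full Self-Calibration

### A. Notation and Coordinate Frames

The IMU time $s$ ranges over an open interval $\mathcal I$. The camera has attitude $R(s)\in SO(3)$ and optical center $c(s)$ in the world frame. We call the curve $c$ the *path*, and say that the center *moves* if $c$ is not constant. All functions in the model are real-analytic.

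Define
$$\dot R=R\,\omega^\times,\qquad \nu=R\omega,\qquad \Omega=\dot\omega^\times+(\omega^\times)^2,\qquad P=R^{\mathsf T}[\,I\mid -c\,].$$
The rotation is *single-axis* if $R^{\mathsf T}n$ is constant for some fixed $n\ne0$, or equivalently if $n\times\nu\equiv0$. This includes the case of no rotation.

### B. IMU Measurements

The IMU sits at an unknown point $r$ of the camera frame. Gravity $g\neq0$ has known magnitude and unknown direction. The specific force and the readings are
$$f=R^{\mathsf T}(\ddot c-g)+\Omega r,\qquad \omega_m=T_g\omega+T_sf+b_g,\qquad a_m=T_af+b_a. \tag{1}$$
The three matrices and two biases are unknown constants, with $\det T_g>0$ and $\det T_a>0$. This is the IMU model of [1] written in camera axes. It covers scale factors, misalignment, $g$-sensitivity, and the extrinsic rotation.

### C. Camera Measurements

Pixels $u$ range over a connected open set $U\subset\mathbb R^2$, and frame times $t$ over an open interval. The *lens* is an orientation-preserving embedding $\ell:U\to S^2$. The *shutter* is a function $\tau:U\to\mathbb R$. The pair $(u,t)$, which we call a *ray*, sees the half-line from $c(s)$ with direction
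$$d=R(s)\,\ell(u),\qquad s=t+\tau(u). \tag{2}$$
These exposure times lie in a compact subset of $\mathcal I$. The usual RS model is $\tau=t_d+(v/h-1/2)\,t_r$, with row $v$, image height $h$, time offset $t_d$, and readout time $t_r$.

The *track* of a landmark $X$ is the set of rays that contain it. We observe the tracks of all landmarks in a nonempty open set of visible points. If the path is a straight segment, we exclude landmarks on its line, since they have no parallax.

## IV. Observability Analysis

### A. Observability Analysis Fundamentals

An *explanation* is a choice of motion, gravity, landmarks, lens, shutter, and IMU constants. Primes denote a second explanation, and never derivatives. It *fits the tracks* if it puts each landmark on all rays of that landmark's recorded track. It is *indistinguishable* from the true one if it also reproduces the IMU readings.

Two explanations are *equivalent* if they differ by a rigid motion of the world and a constant rotation of the camera axes. The first accounts for the usual unobservable position and yaw, and the second is a choice of coordinates.

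The system is *weakly observable* if the true explanation is not a pointwise limit of indistinguishable explanations inequivalent to it. Otherwise the motion is *degenerate*.

### B. Observability from the Feature Tracks

The following theorem does not use the IMU. It is proved in Appendices A–D.

**Theorem 1.** *Suppose that the center moves. If the path lies on a line or a conic, suppose also that the rotation is not single-axis. Then every explanation that fits the tracks satisfies*
$$\tau'=\tau-\delta,\qquad \ell'\parallel K\ell,\qquad X'=HX,\qquad P'(s-\delta)H\propto KP(s) \tag{3}$$
*for a constant $\delta$, a constant invertible $3\times3$ matrix $K$, and a projective transformation $H$.*

In particular, the tracks determine the readout time for these motions. Section V shows that lines and conics are both real exceptions.

What remains is the classical metric ambiguity. Put $Q=H^{-1}\operatorname{diag}(1,1,1,0)H^{-\mathsf T}$ and $W=(K^{\mathsf T}K)^{-1}$. By (3),
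$$P(s)\,Q\,P(s)^{\mathsf T}=\mu(s)W,\qquad \mu>0. \tag{4}$$
We call a *Sturm curve* a curve given, in some Cartesian frame, by
$$c_i^2=\frac{\prod_{j=1}^3(\mu w_j-\sigma_i)}{\prod_{k\ne i}(\sigma_i-\sigma_k)},\qquad i=1,2,3, \tag{5}$$
with parameter $\mu$ and constants $\sigma_1>\sigma_2>\sigma_3=0$ and $w_1>w_2>w_3>0$.

**Lemma 1.** *If the center moves and (4) holds, then one of the following occurs.*

1. *$Q=\operatorname{diag}(S,0)$ with $R^{\mathsf T}SR$ constant. Here $S$ is a multiple of $I$ unless the rotation is single-axis.*
2. *The path lies on a circle and the rotation is single-axis.*
3. *The path is a nonplanar arc of a Sturm curve, and $W$ has distinct eigenvalues. If the rotation is not single-axis, there is at most one such $Q$ up to scale.*

The proof is in Appendix E. For rotation that is not single-axis, case 3 allows at most one additional lens up to rotation. We call it the *twin lens*.

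### C. Observability with the IMU

For a shift $\delta$, consider the equations
$$\begin{aligned}\omega(s+\delta)&=A\,\omega(s)+B f(s)+a,\\ (f+\Omega\rho+R^{\mathsf T}\gamma)(s+\delta)&=Cf(s)+k,\end{aligned} \tag{6}$$
required whenever $s$ and $s+\delta$ are in $\mathcal I$. They are linear in 39 unknown constants: the matrices $A,B,C$ and the vectors $a,k,\rho,\gamma$. The *trivial* solution has $\delta=0$, $A=C=I$, and all other constants zero. A solution is *admissible* if $\det A>0$, $\det C>0$, $\gamma\ne g$, and the exposure times of $\tau-\delta$ lie in a compact subset of $\mathcal I$.

**Theorem 2.** *For any motion, each admissible solution of (6) gives an indistinguishable explanation with*
$$\begin{gathered}\ell'=\ell,\quad \tau'=\tau-\delta,\quad R'(s)=R(s+\delta),\quad c'(s)=\lambda c(s+\delta),\quad X'=\lambda X,\\ r'=\lambda(r+\rho),\quad g'=\lambda(g-\gamma),\quad \lambda=|g|/|g-\gamma|.\end{gathered} \tag{7}$$
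*Distinct solutions give inequivalent explanations. If the center moves and the rotation is not single-axis, then every indistinguishable explanation either is equivalent to one of these or has the twin lens.*

### D. The Degenerate Motions

Consider three conditions on a motion.

- **(D1)** The seven functions $1,\omega_1,\omega_2,\omega_3,f_1,f_2,f_3$ are linearly dependent.
- **(D2)** $Df+k\equiv\Omega\rho+R^{\mathsf T}\gamma$ for a constant matrix $D$ and constant vectors $k,\rho,\gamma$, not all zero.
- **(D3)** System (6) is solvable for every $\delta$ near zero.

**Theorem 3.** *In the model of Section III, a motion is degenerate if and only if it satisfies (D1), (D2), or (D3).*

*If it satisfies none of them, then every indistinguishable explanation has $\tau'=\tau-\delta$ for a constant $\delta$. Moreover, there is $\delta_0>0$ such that each one with $|\delta|<\delta_0$ is equivalent to the true one, unless the path lies on a Sturm curve and the explanation has the twin lens.*

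Theorems 2 and 3 are proved in Appendix F. The uniqueness statement requires no parameter other than the time offset to be close to its true value.

The explanations (7) keep the lens and only shift the shutter. Hence Theorem 3 also holds for any restricted camera model that contains the true camera and leaves the time offset free.

The next corollary gives a finite test. Consider the homogeneous system
$$\epsilon\,\dot\omega=A\omega+Bf+a,\qquad \epsilon\,\dot f=Cf+k-\Omega\rho-R^{\mathsf T}\gamma \tag{8}$$
in 40 constants. Its solutions form the kernel of a $40\times40$ Gram matrix.

**Corollary 3.1.** *If (8) has only the zero solution, the system is weakly observable. If (8) has a nonzero solution with $\epsilon=0$ or with $\rho=\gamma=0$, the motion is degenerate. Every degenerate motion outside (D1) and (D2) solves (8) with $\epsilon=1$, so these motions lie in a finite-dimensional family.*

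### E. Discussions on Extensions

Theorem 2 describes the unobservable set even when the motion is degenerate. It extends as follows to a ground vehicle, whose rotation is single-axis.

**Corollary 3.2.** *Let the path be planar but not on a line or a conic, and let the rotation be a nonconstant rotation about the normal of the plane. Up to equivalence, the indistinguishable explanations are exactly those obtained from (7) after stretching the scene along the normal and changing the lens by the matching homography.*

An open set of landmarks is not needed when the camera has finitely many parameters.

**Corollary 3.3.** *Let the lens and shutter depend analytically on finitely many parameters, one of which is the time offset. Let $N_0$ count all calibration constants together with the initial velocity and gravity direction. For each motion and almost every choice of $N_0+1$ visible landmarks, Theorems 1–3 hold with only these landmarks.*

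For the model of [1], the lens, shutter, IMU matrices, biases, lever arm, velocity, and gravity direction give $N_0=8+2+27+6+3+3+2=51$. Thus 52 generic landmarks suffice. The corollaries are proved in Appendix G.

## V. Examples of Degenerate Motion

**Known motions.** A constant IMU channel, single-axis rotation, and constant angular velocity [2] all satisfy (D1). Constant local acceleration [6] makes $f+R^{\mathsf T}g$ constant, which is (D2).

**Six excited axes, unobservable scale.** Choose an attitude history for which $1$ and the components of $\omega$ and $R^{\mathsf T}g$ are linearly independent. One exists because the values of $(\omega,R^{\mathsf T}g)$ can be prescribed at seven instants. For any invertible $M$, define the translation by $f=-MR^{\mathsf T}g$. Then (D1) fails, but (D2) holds with $D=M^{-1}$. For $M=I$ this includes pivoting about the IMU. For other $M$, the scene scale is confounded with the accelerometer matrix.

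**Six excited axes, unobservable time offset.** Take $f=(s,s^2,s^3)$ and $\omega=(s^4,s^5,s^6)$. Again (D1) fails. The binomial theorem solves (6) for every $\delta$, with $\rho=\gamma=0$. So the time offset can be unobservable when no combination of the inputs is constant.

**A line.** Let a pinhole camera have $R=I$ and $c=(Vs,0,0)$. The normalized row $X_2/X_3$ is constant along each track. Add $\varepsilon$ times this row to $\tau$, and replace $X_1$ by $X_1+\varepsilon VX_2/X_3$. All measurements stay the same. The readout time is therefore unobservable although the features move, a case beyond the exception noted in [1].

**A conic.** Fix the camera to a uniformly rotating turntable, with its center on the unit circle in the plane $X_3=0$. Let it look across the circle at landmarks beyond the far side and off the plane. Put
$$F(X)=\Big(X_1,\;X_2,\;\frac{X_1^2+X_2^2-1}{X_3}\Big).$$
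Substituting $X=c+\kappa d$ shows that $F$ is affine in $\kappa$. If the ray has azimuth $\psi$ from the inward normal, its image meets the circle at an angle $\pi+2\psi$ further on. Since $F$ commutes with the rotation, it defines a second time-invariant lens and shutter, with $\tau'-\tau$ nonconstant. The IMU readings do not change.

## VI. Conclusion and Future Work

For noise-free analytic data and sufficiently many landmarks, three conditions on the attitude and the inertial signals decide whether full camera-IMU self-calibration is weakly observable. The lens and the rolling shutter add no further degenerate motion.

The results concern exact indistinguishability. They do not bound the error under noise or assert that the linearized system has full rank. We also leave open the classification for a single landmark or discrete frames, and whether the twin lens can ever be consistent with the IMU.

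## Appendix A. Reduction to Lines and Conics

Appendices A–D prove Theorem 1. By analyticity, we may shrink open sets freely, and identities proved locally persist. Auxiliary symbols are local to each appendix.

We use the local fundamental theorem of projective geometry: in dimension at least two, a local diffeomorphism $F$ with $D^2F(\xi,\xi)\parallel DF\,\xi$ for all $\xi$ is projective. In the plane, this condition is one cubic equation in $\xi$. Hence a planar map that keeps lines straight in infinitely many directions at each point is projective [14].

**The landmark map.** Tracks are smooth curves in the space of rays. Near a ray with $\dot c\times d\ne0$, distinct rays span distinct lines, so two tracks meet at most once. If $c'$ were constant, two landmarks on one ray would have the same track. Hence $c'$ moves.

From here on, we use only that $c'$ moves and that the second explanation's lines along each track share a point $F(X)$ of projective space. Work near a ray through a landmark $X$ at which $\dot c\times d\neq0$, $\dot c'\times d'\ne0$, and $F(X)\ne c'$.

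The point $F(X)$ is the intersection of two distinct lines that depend analytically on $X$, so $F$ is analytic. Since $F(X)$ determines the track, $F$ is not constant along any curve. By the constant rank theorem, we may assume that $F$ is a diffeomorphism between open subsets of $\mathbb R^3$. It maps the line of each ray to the second explanation's line of that ray.

**It suffices to show that $F$ is projective.** Suppose $F=H$, and fix $s$. The lines through $c(s)$ form a two-parameter family. Their images pass through both $Hc(s)$ and $c'(s+\tau'(u)-\tau(u))$. If these points differed on an open set of pixels, the images would depend on only one parameter. So they coincide, and $\tau'-\tau$ is a constant $-\delta$ because $c'$ moves.

Now $P'(s-\delta)H$ and $P(s)$ have the same kernel, so $P'(s-\delta)H=K(s)P(s)$. Since $\ell'(u)\parallel K(s)\ell(u)$ on an open set, $K(s)$ is constant up to scale. These identities extend analytically, and triangulation gives $X'=HX$ for all landmarks. This is (3).

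**Lemma 2.** *If $F$ is not projective, then both paths lie on lines or both lie on nondegenerate conics.*

*Proof.* At a point $X$, define the vector of cubic forms
$$V(\xi)=\xi\times DF^{-1}D^2F(\xi,\xi).$$
It is not identically zero for $X$ in some open set. It vanishes on the nonconstant arc of directions $\xi=X-c(s)$. Therefore the greatest common divisor $q$ of its components vanishes on that arc.

If $\deg q=3$, then $V=qV_0$ for a constant vector $V_0$, and $\xi\cdot V\equiv0$ forces $V_0=0$. Thus $\deg q\le2$. For every $X$ in an open set, the path lies on a cone of degree at most two with vertex $X$.

Suppose that the path is nonplanar. Then each of these cones is a quadric of rank three and has a unique vertex. The affine functions restricted to the path have a basis with vanishing orders $0<k_1<k_2<k_3$ at a fixed instant. Their products have the seven distinct orders
$$0,\quad k_1,\quad k_2,\quad k_3,\quad k_1+k_3,\quad k_2+k_3,\quad 2k_3.$$
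So at most $10-7=3$ independent quadrics contain the path. Up to scale they form a family of dimension at most two, whose vertices cannot fill an open set.

Hence the path is planar. Taking $X$ off its plane shows that it lies on a line or a conic. The same argument applies to $F^{-1}$. The two types agree because the linear map $DF$ carries one arc of directions to the other. ∎

## Appendix B. A Lemma on Rotating Pencils

Let $Z$ be differentiation in frame time at a fixed pixel. This vector field on the space of rays is common to both explanations, and
$$Zs=Zs'=1,\qquad Zd=\nu\times d,\qquad Zd'=\nu'\times d'.$$
In particular, any local coordinate $y$ on the second path satisfies $Zy=\eta(y)$ for some function $\eta$.

**Lemma 3.** *Let $n\ne0$, $a_0$, and $a_1$ be constant vectors. Let $p(s)$ be nonconstant, and put $a=a_0+p\,a_1$. Suppose that $y=(a\cdot d)/(n\cdot d)$ is not a function of $s$ alone and that $Zy=\eta(y)$. Then the rotation is single-axis.*

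*Proof.* We may assume $|n|=1$ and $a\times n\ne0$. Expand
$$\dot a+a\times\nu=\alpha_0n+\alpha_1a+\alpha_2\,a\times n,\qquad n\times\nu=\beta_0n+\beta_1a+\beta_2\,a\times n.$$
With $w=((a\times n)\cdot d)/(n\cdot d)$, the functions $(s,y,w)$ are coordinates, and
$$Zy=\alpha_0+\alpha_1y+\alpha_2w-y(\beta_0+\beta_1y+\beta_2w).$$
Hence $\alpha_2=\beta_2=0$, and $\eta=\eta_0+\eta_1y+\eta_2y^2$ with $\eta_2=-\beta_1$. If $\eta_2=0$, then $n\times\nu$ is parallel to $n$, so it vanishes and we are done.

Suppose $\eta_2\ne0$. Since $\alpha_2=\beta_2=0$, the vectors $R^{\mathsf T}a$ and $R^{\mathsf T}n$ span a fixed plane. Let $b_1,b_2$ be an orthonormal basis of that plane. The identity $Zy=\eta(y)$ is rational in the bearing $R^{\mathsf T}d$, so it also holds at the complex bearing $b_1+ib_2$. There $y=y_1+iy_2$, with $y_1=a\cdot n$ and $y_2=\pm|a\times n|$.

Put $G=\eta_0+\eta_1y_1+\eta_2(y_1^2+y_2^2)$. The real and imaginary parts of $\dot y=\eta(y)$ give
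$$\dot G=(\eta_1+2\eta_2y_1)\,G,\qquad \dot y_2=(\eta_1+2\eta_2y_1)\,y_2.$$
So $G/y_2$ is a constant $E$, and
$$\big(\eta_0+\eta_1\,a\cdot n+\eta_2|a|^2\big)^2=E^2\,|a\times n|^2.$$
This is a polynomial identity in $p$, and its $p^4$ coefficient gives $a_1=0$. Thus $a\times n$ is a constant world vector whose direction is fixed in the camera. ∎

## Appendix C. Paths on a Conic

We show that if both paths lie on nondegenerate conics and $F$ is not projective, then the rotation is single-axis.

Choose homogeneous coordinates $x_0,\dots,x_3$, which are affine functions on the world, such that the conic is $x_0=x_1x_3-x_2^2=0$. Use the chart
$$\mathsf x=\frac1{x_0}\begin{bmatrix}x_1&x_2\\x_2&x_3\end{bmatrix}.$$
The lines meeting the conic become the null lines of the Lorentzian form $\det\mathsf x$. Each has the form $\{\mathsf x:\mathsf x\pi=\varpi\}$, with $\pi,\varpi\in\mathbb R^2$ defined up to a common factor. These are the usual twistor coordinates, and $[\pi]$ labels the point of the conic. Make the same choices in the second world.

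The derivative of $F$ maps an arc of null directions to null directions, so $F$ is conformal. By Liouville's theorem, a conformal map of a flat space of dimension at least three and any signature is a composition of similarities and inversions [16, Ch. 1]. Here these are generated by $\mathsf x\mapsto\mathsf x^{-1}$ and the affine maps $\mathsf x\mapsto\kappa M\mathsf xM^{\mathsf T}+\text{const}$. They act linearly on $(\pi,\varpi)$ as the symplectic similitudes of $\mathbb R^4$.

By the Bruhat decomposition [17, §21], the affine maps have three double cosets in this group, distinguished by the rank of $\partial\pi'/\partial\varpi$. Rank zero means that $F$ is projective. After changing the two charts by affine maps, the other two cases are
$$\text{rank one: }\ \pi'=(\pi_1,\varpi_2),\ \ \varpi'=(\varpi_1,-\pi_2);\qquad \text{rank two: }\ \pi'=\varpi,\ \ \varpi'=\pi.$$

Normalize $\pi=(1,p(s))$. Then $\varpi_1=(x_1+px_2)/x_0$ and $\varpi_2=(x_2+px_3)/x_0$. The numerators and the denominator vanish at $c(s)$. Consequently
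$$\varpi_i=\frac{v_i\cdot d}{n\cdot d},$$
where $n$ is normal to the plane of the conic, each $v_i$ is affine in $p$, and $n,v_1,v_2$ form a basis.

In rank one, $y=\varpi_2$ is a coordinate on the second conic, and Lemma 3 applies.

In rank two, write $\varpi=w(1,y)$. The normalized second coordinates are $\pi'=(1,y)$ and $\varpi'=w^{-1}(1,p)$. Expand $n\times\nu=\beta_0n+\beta_1v_1+\beta_2v_2$. Differentiation gives
$$Z\varpi=k+M\varpi-(\beta_1\varpi_1+\beta_2\varpi_2)\,\varpi,$$
with coefficients that depend only on $p$. Thus $Zy$ is $(k_2-k_1y)/w$ plus a function of $(p,y)$. Since $Zy=\eta(y)$, we get $k=0$ and
$$Zw=(M_{11}+M_{12}y)\,w-(\beta_1+\beta_2y)\,w^2.$$

The same reasoning in the second explanation shows that $Z(w^{-1})$ is a combination of $w^{-1}$ and $w^{-2}$, with coefficients depending on $(p,y)$. So $Zw$ is affine in $w$, and $\beta_1=\beta_2=0$. Therefore $n\times\nu=0$. ∎

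## Appendix D. Paths on a Line

We show that if both paths lie on lines and the rotation is not single-axis, then $F$ is projective. Together with Appendices A and C, this proves Theorem 1.

Take $c=z\,e_3$ and $d\parallel(\cos\theta,\sin\theta,m)$. Then $(z,\theta,m)$ are local coordinates on the rays, and
$$Z=\dot z\,\partial_z+(\nu_3-mN)\,\partial_\theta-(1+m^2)N_\theta\,\partial_m,\qquad N=\nu_1\cos\theta+\nu_2\sin\theta. \tag{9}$$
Here $\dot z$ and $\nu$ are functions of $z$, and the subscripts $z$ and $\theta$ denote derivatives. We may assume $N\ne0$, because the rotation is not single-axis. Define primed coordinates in the same way.

A track has constant $\theta$ and is a straight line in the $(z,m)$ plane. The tracks through a ray have an interval of slopes, and each is also a track in the second explanation. Hence $\theta'=h(\theta)$ with $h_\theta\ne0$, and for each $\theta$ the map $(z,m)\mapsto(z',m')$ is projective:
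$$z'=L_1/L_0,\qquad m'=L_2/L_0.$$
Each $L_i$ is affine in $(z,m)$, with coefficients analytic in $\theta$.

**Case 1: $z'$ does not depend on $m$.** Since $Zz'$ is a function of $z'$, its coefficient of $m$ vanishes. By (9), $N\,\partial_\theta z'=0$. So $s'$ is a function of $s$, and $\tau'-\tau$ is constant.

The map $\ell'\circ\ell^{-1}$ therefore sends arcs of great circles through $R(s)^{\mathsf T}e_3$ to arcs of great circles. That point moves, so these circles have infinitely many directions at a generic pixel. The map is thus projective.

Two frames with distinct centers now give two pinhole reconstructions of the same correspondences. An open set of scene points determines the fundamental matrix, and reconstructions with the same fundamental matrix differ by a projective transformation [18, Thm. 10.1]. So $F$ is projective.

**Case 2: $z'$ depends on $m$.** We derive a contradiction in four steps.

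*Step 1: a normal form.* Let $z_\infty(\theta)\in\mathbb{RP}^1$ be the limit of $L_1/L_0$ as $m\to\infty$. Write $Zz'=\zeta(z')$. By (9), $Zz'$ is rational in $m$ for fixed $(z,\theta)$, so $\zeta$ is a rational function. If $z_\infty$ were nonconstant, then
$$Zz'=-mN\,\partial_\theta z_\infty+O(1)\qquad(m\to\infty),$$
and $\zeta$ would have a continuum of poles. So $z_\infty$ is constant.

Let $y$ be a fixed Möbius function of $z'$ with its pole at $z_\infty$. Then
$$m=\alpha y+\beta,\qquad Zy=\eta(y),$$
where $\alpha\ne0$ and $\beta$ are affine in $z$, with coefficients depending on $\theta$. Moreover, $L_0/\alpha$ depends only on $(y,\theta)$.

*Step 2: dependence on $\theta$.* Applying $Z$ to $m=\alpha y+\beta$ gives
$$-(1+m^2)N_\theta=\dot z(\alpha_zy+\beta_z)+(\nu_3-mN)(\alpha_\theta y+\beta_\theta)+\alpha\,\eta(y).$$
Hence $\eta=\eta_0+\eta_1y+\eta_2y^2$. With $q=\alpha\beta$, the coefficients of $y^2$ and $y$ give
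$$N\alpha_\theta-\alpha N_\theta=\eta_2,\qquad Nq_\theta-2qN_\theta=\dot z\,\alpha_z+\nu_3\alpha_\theta+\eta_1\alpha. \tag{10}$$

Differentiate the first equation in $\theta$ and use $N_{\theta\theta}=-N$. This yields $\alpha_{\theta\theta}+\alpha=0$. So $\alpha$ is a linear form in $(\cos\theta,\sin\theta)$, and so is the right side of the second equation.

For fixed $z$, the operator $q\mapsto Nq_\theta-2qN_\theta=N^3(q/N^2)_\theta$ has kernel $\mathbb RN^2$. It maps quadratic forms onto linear forms: for $N=\cos\theta$, it sends $\cos\theta\sin\theta$ to $\cos\theta$ and $\sin^2\theta$ to $2\sin\theta$. Thus $q$ is a quadratic form. Regarding $\alpha$ and $q$ as forms in $(d_1,d_2)$, we obtain
$$y=\frac{\alpha(d)\,d_3-q(d)}{\alpha(d)^2}. \tag{11}$$

*Step 3: $\alpha$ divides $q$.* Otherwise, on some interval of $z$, the fraction (11) is in lowest terms and its only point of indeterminacy is $d=e_3$. Since $\eta$ is quadratic, its flow consists of Möbius maps. As functions of the bearing $R^{\mathsf T}d$, the fractions (11) at nearby times therefore differ by Möbius maps, and they have the same point of indeterminacy. This makes $R^{\mathsf T}e_3$ constant, a contradiction. So $\beta$ is a linear form, and
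$$y=\frac{d_3-\beta(d)}{\alpha(d)}.$$

*Step 4: the denominator has a fixed direction.* Applying $Z$ to $\theta'=h(\theta)$ gives
$$h_\theta\,\big(\nu_3-N(\alpha y+\beta)\big)=\nu_3'-N'm'.$$
Fix $(y,\theta)$. Then $\nu_3'$ and $N'$ are fixed, and $\alpha m'=(\alpha/L_0)L_2$ is affine in $z$. Multiplying by $\alpha$ and taking the coefficient of $y$ shows that $N\alpha^2$ is affine in $z$.

Consequently $\nu_1$ and $\nu_2$ are rational in $z$, and any root of $\alpha(\cdot,\theta)$ is a pole of one of them. They have finitely many poles, so the root cannot vary with $\theta$. Hence $\alpha(d)=l(z)\,n\cdot d$ for an affine function $l$ and a constant vector $n$.

Take $p=z$ if $l$ is constant, and $p=1/l$ otherwise. Then $(d_3-\beta(d))/l$ is affine in $p$. Lemma 3 makes the rotation single-axis, a contradiction. ∎

## Appendix E. The Metric Ambiguity

We prove Lemma 1. The matrix $Q$ is positive semidefinite of rank three.

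If $Q_{44}=0$, then $Q=\operatorname{diag}(S,0)$ and $R^{\mathsf T}SR=\mu W$. The trace shows that $\mu$ is constant. If $S$ is not a multiple of $I$, it has a simple eigenvalue, and the corresponding eigenvector $n$ has $R^{\mathsf T}n$ constant. This is case 1.

Otherwise scale $Q_{44}$ to 1, and let the last column of $Q$ be $(o,1)$. Then (4) reads
$$R^{\mathsf T}\big(S+(c-o)(c-o)^{\mathsf T}\big)R=\mu W, \tag{12}$$
where the Schur complement $S$ is positive semidefinite of rank two. Choose coordinates with $o=0$ and $S=\operatorname{diag}(\sigma_1,\sigma_2,0)$, where $\sigma_1\ge\sigma_2>0$. Let $w_1\ge w_2\ge w_3$ be the eigenvalues of $W$. The trace and determinant give
$$|c|^2+\sigma_1+\sigma_2=\mu\operatorname{tr}W,\qquad \sigma_1\sigma_2c_3^2=\mu^3\det W. \tag{13}$$

If $\sigma_1=\sigma_2$, this number is always an eigenvalue of $S+cc^{\mathsf T}$, so $\mu$ is constant. By (13), the path lies on a circle about the third axis, with $c_3\ne0$. The other two eigenvalues lie strictly on opposite sides of $\sigma_1$. The eigenvectors therefore turn about that axis with $c$, and by (12) so does the camera. This is case 2.

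If $\sigma_1>\sigma_2$, evaluating the characteristic polynomials of both sides of (12) at $\sigma_i$ gives (5). Since $c$ moves, $\mu$ is nonconstant. The interlacing inequalities $\mu w_1\ge\sigma_1\ge\mu w_2\ge\sigma_2\ge\mu w_3$ then force the $w_j$ to be distinct.

Continue (5) analytically in complex $\mu$ around $\sigma_1/w_3$, $\sigma_2/w_1$, or $0$. These loops change the sign of only $c_1$, only $c_2$, or only $c_3$, respectively. So the Zariski closure of the path is invariant under all three reflections. No $c_i$ vanishes identically, so the path is nonplanar. The real points of the closure are bounded by (13), so $o$ is their only center of symmetry.

A second solution $(\tilde S,\tilde\mu,\tilde W)$ of this type thus has the same $o$. By the trace identity, $\tilde\mu$ is affine in $\mu$. Hence $R^{\mathsf T}(S-\tilde S)R=\mu W_1+W_2$ with constant $W_1,W_2$. The left side has constant Frobenius norm, so $W_1=0$. If the rotation is not single-axis, $S-\tilde S$ is a multiple of $I$, as in case 1. Both matrices have least eigenvalue zero, so they are equal. ∎

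## Appendix F. Proofs of Theorems 2 and 3

**Theorem 2.** For an explanation of the form (7), equation (1) gives
$$\omega'(s)=\omega(s+\delta),\qquad f'(s)=\lambda\,(f+\Omega\rho+R^{\mathsf T}\gamma)(s+\delta).$$
The two sets of IMU constants define invertible, block triangular, affine maps from inertial signals to readings. Compose the true map with the inverse of the second, and write the result as
$$(\omega,f)\mapsto\big(A\omega+Bf+a,\ \lambda(Cf+k)\big).$$
The readings agree exactly when this map sends $(\omega,f)$ to $(\omega',f')$, which is (6).

Given an admissible solution, this relation defines the second IMU constants. Integrate the resulting signals over $\mathcal I$, starting from the shifted and scaled state. By uniqueness for ordinary differential equations, (7) holds wherever $s$ and $s+\delta$ are in $\mathcal I$. This includes all exposure times, so the tracks agree. The form (7) leaves no freedom of equivalence, so distinct solutions are inequivalent.

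Conversely, suppose that the center moves and the rotation is not single-axis. Apart from the twin lens, Theorem 1 and Lemma 1 make $H$ a similarity and $K$ a multiple of a rotation. After an equivalence, $K=I$ and $HX=\lambda X$ with $\lambda\ne0$. Then $\ell'=\pm\ell$, and the sign is positive because both lenses preserve orientation.

Equation (3) now gives $R'(s)=R(s+\delta)$ and $c'(s)=\lambda c(s+\delta)$. Landmarks lie in front of the camera, so $\lambda>0$. Setting $\rho=r'/\lambda-r$ and $\gamma=g-g'/\lambda$ gives (7). ∎

**Theorem 3.** At $\delta=0$, the homogeneous version of (6) has a nonzero solution exactly when (D1) or (D2) holds. Small multiples of it can be added to the trivial solution. By Theorem 2, the motion is then degenerate.

Now assume that neither condition holds. Single-axis rotation would make a component of $\omega$ vanish, giving (D1). A constant center would give $f=\Omega r-R^{\mathsf T}g$, which is (D2). Hence the last assertion of Theorem 2 applies.

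Solve (6) by least squares on a compact subinterval of $\mathcal I$. The Gram matrix is analytic in $\delta$ and invertible at $\delta=0$. Near zero, the minimizer is therefore unique and analytic in $\delta$, and so is the squared residual $J(\delta)$. By analyticity in $s$, system (6) is solvable exactly when $J(\delta)=0$.

If (D3) holds, the solutions tend to the trivial one as $\delta\to0$, and the motion is degenerate. Otherwise zero is an isolated root of $J$, and only the trivial solution has $|\delta|<\delta_0$ for some $\delta_0>0$. This proves the uniqueness statement.

Finally, the twin lens comes from a fixed $K$ that is not a multiple of an orthogonal matrix. Its rotations form a compact family that does not contain $\ell$. Explanations with this lens cannot converge to the true one, so the system is weakly observable. ∎

## Appendix G. Proofs of the Corollaries

**Corollary 3.1.** System (8) has a nonzero solution with $\epsilon=0$ exactly when (D1) or (D2) holds. If only (D3) holds, differentiating the analytic solution of (6) at $\delta=0$ gives (8) with $\epsilon=1$. Substituting its first equation into $\Omega$ turns it into an ordinary differential equation for the motion, with finitely many constants.

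If $\epsilon\ne0$ and $\rho=\gamma=0$, then (8) is a block triangular affine differential equation for $(\omega,f)$. Its flow solves (6) for all small $\delta$. Theorem 3 now gives each claim. ∎

**Corollary 3.2.** Let the plane be $X_3=0$. Theorem 1 applies, and only case 1 of Lemma 1 can occur. The matrix $S$ commutes with an interval of rotations about $e_3$, so $S\propto\operatorname{diag}(1,1,\kappa^{-2})$ for some $\kappa>0$.

The stretch $H_0=\operatorname{diag}(1,1,\kappa)$ fixes the path, and $K=R^{\mathsf T}H_0R$ is constant. Applying $H_0$ to the scene and $K$ to the lens gives an indistinguishable explanation with the same motion and IMU constants. Relative to it, the second explanation differs by a similarity, and the proof of Theorem 2 applies. ∎

**Corollary 3.3.** The construction (7) works for any set of landmarks. It remains to recover the hypothesis of Appendix A when the center moves.

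Given the IMU readings, the $N_0$ constants $\vartheta$ determine all rays of the second explanation analytically. Cover the visible region by countably many balls, each visible throughout some compact time interval. For $X$ in one ball, integrate along its true track over that interval:
$$G(\vartheta,X)=\det\int\Pi^{\mathsf T}\Pi\,ds,\qquad \Pi=(d')^\times[\,I\mid-c'\,].$$
This function is analytic. It vanishes exactly when the second lines along that part of the track share a projective point.

Take $L=N_0+1$ landmarks, and let $G_i$ be the function for a ball containing $X_i$. Consider the tuples $(\vartheta,X_1,\dots,X_L)$ for which every $G_i(\vartheta,X_i)$ is zero but no $G_i(\vartheta,\cdot)$ vanishes identically. At such a tuple, for each $i$, some $X$-derivative of $G_i$ vanishes and has a nonzero $X$-gradient. These tuples therefore lie in countably many manifolds of dimension $N_0+2L<3L$. Their projection to the landmark coordinates has measure zero.

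For almost all landmarks, any $\vartheta$ that fits them thus has concurrent lines along the tracks of a whole ball.

Apply the same argument to the leading $3\times3$ minor of the integral, which vanishes exactly when $d'$ is constant along the track. If $c'$ were constant, then $d'$ would be constant along all tracks of some ball. Two tracks through one ray would coincide, which is impossible. So $c'$ moves, and Appendices A–F apply. ∎
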